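# How Many Conditional Draws Does Distributed Data Augmentation Need? Lower Bounds for Every Coupling Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Markov chain Monte Carlo by data augmentation, local copies of the parameter are tied together by a coupling kernel, and each worker returns draws from its conditional distribution. We ask how many exact draws are needed when the master may choose every kernel adaptively and process the replies arbitrarily. The posterior on $\mathbb R^d$ is a product of $b\ge2$ smooth, strongly log-concave factors centred at a known mode. The condition number $\kappa\ge2$ and the normalised Wasserstein accuracy $\varepsilon\le1$ are fixed. Up to powers of $\log d$, the worst case requires $b^2d^{1/4}$ draws with arbitrary kernels, $b^{5/3}d^{1/3}$ with log-concave kernels, and $b^2d^{1/3}$ with isotropic Gaussian kernels. We also give a sampler that uses $\mathcal O(b^2d^{1/3}\log d)$ draws with isotropic Gaussian kernels. The optimal exponent of $b$ is therefore $2$ in all three classes, and the optimal exponent of $d$ over log-concave kernels is $1/3$.

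## 1 Introduction

Large datasets are often spread over machines that can only talk to a master node. Bayesian inference then calls for a sampler that combines local computations without collecting the data. We consider $b\ge2$ workers and a posterior density on $\mathbb R^d$ of the form

$$\pi(\theta)\propto e^{-U(\theta)},\qquad U=\sum_{i=1}^bU_i,\tag{1}$$

where only worker $i$ knows $U_i$.

Asymptotically exact data augmentation (AXDA) gives worker $i$ a copy $z_i$ of the parameter and ties it to $\theta$ through a kernel (Vono et al., 2021). The workers sample their copies given $\theta$, and the master updates $\theta$ without using the data. With a Gaussian kernel, this is the split Gibbs sampler (Vono et al., 2022; Rendell et al., 2021). Plassier et al. (2021) approximate the local draws by Langevin steps. For fixed $b$, their algorithm, DG-LMC, reaches Wasserstein error $\varepsilon$ in about $d^2/\varepsilon^2$ iterations.

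Much of this construction is a matter of choice. One could use an anisotropic or non-Gaussian kernel, learn it along the run, or replace the Gibbs update by something that cancels the bias. One might expect these choices to remove most of the dependence on $d$, since $d^{o(1)}$ first-order queries suffice for well-conditioned targets (OpenAI, 2026). We show that they cannot, as long as the workers reply with conditional draws.

The paper makes three contributions, all for smooth and strongly convex potentials centred at a known mode. (1) Section 2 describes a model that covers every kernel and every master, and introduces a distributed predictor–corrector sampler (DPC). (2) Section 3.1 contains our main result: at constant accuracy, the worst-case number of draws is polynomial in $d$ and quadratic in $b$, whatever kernels are used. (3) Section 3.2 shows that, at fixed accuracy and condition number, DPC is optimal up to logarithms in $(b,d)$ among isotropic Gaussian kernels, and in $d$ among all log-concave kernels. Earlier work is discussed in Section 4, and the proofs are in the Appendix.

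**Notations and conventions.** We write $[b]=\{1,\dots,b\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. We set $\hat x=x/|x|$, with $\hat0=0$. The Wasserstein distance of order 2 is $W_2$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

## 2 Distributed sampling from conditional draws

We first specify the targets and the algorithms under study, and then present DPC.

**H1.** Each $U_i$ is twice continuously differentiable, with $mI_d\preceq\nabla^2U_i\preceq MI_d$ for known $0<m\le M$. We set $\kappa=M/m$.

**H2.** For every $i\in[b]$, $\nabla U_i(0)=0$.

H1 is the main assumption of Plassier et al. (2021), with their matrices $\mathbf A_i$ equal to $I_d$. Their mixing times also assume that the mode $\theta^\star$ is known. In that case H2 can be enforced without changing the posterior: subtract $\langle\nabla U_i(\theta^\star),\cdot\rangle$ from $U_i$ and move the origin to $\theta^\star$. This is the centring step of Vono et al. (2022).

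### 2.1 Kernels and samplers

A *kernel* is a measure $\nu$ on $\mathbb R^d$ with $0<\int e^{-m|z|^2/2}\nu(\mathrm dz)<\infty$. To obtain a *conditional draw*, the master selects a worker $i$ and a kernel $\nu$. It receives a fresh sample from the law proportional to

$$e^{-U_i(z)}\,\nu(\mathrm dz).\tag{2}$$

A *sampler with $N$ draws* makes at most $N$ such requests and then outputs a point of $\mathbb R^d$. Its requests and output are measurable functions of $(b,d,m,M)$, its own randomness and the earlier replies. Its computation is unrestricted.

We distinguish three nested classes of kernels.

- *Isotropic Gaussian kernels* are $\nu=\mathrm N(\theta,\rho I_d)$, with any centre $\theta$ and tolerance $\rho>0$. We then write $Q_{U_i}(\theta,\rho)$ for the law (2). This is the conditional distribution that the workers of DG-LMC approximate.
- *Log-concave kernels* have a log-concave density on an affine subspace. Examples are Gaussian kernels with matrix-valued tolerances, Laplace kernels, uniform kernels on convex sets, and restrictions to lines or coordinate blocks. Lebesgue measure gives a draw from the local posterior.
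- *Arbitrary kernels* also include mixtures and weighted particle sets. A worker can thus resample particles proposed by the others. A kernel with two atoms performs an accept–reject step with Barker's rule.

### 2.2 A distributed predictor–corrector sampler (DPC)

DPC imitates the Markov chain $y\mapsto Z+\sqrt h\,\xi$, where $Z\sim Q_U(y,h)$ and $\xi\sim\mathrm N(0,I_d)$. This is the proximal sampler of Lee et al. (2021). It has no splitting bias, but it involves the full potential $U$.

Each iteration of DPC has two rounds. The first predicts the location of $Z$. The second places local draws around that location, with gradually increasing correlation with the next iterate.

> **Algorithm 1 (DPC).** Input: a step size $h$ and a number of iterations $T$. Set $J=48b$, $\rho=h/8$ and, for $0\le l<J$,
> $$\alpha_l=\frac{3l}{4J},\qquad \gamma_l^2=h\Big(\frac78-\frac{b-15/64}{J}-\frac{3l^2}{4J^2}\Big)>0.$$
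> Start from $y=0$ and repeat the following steps $T$ times.
>
> 1. *Predictor.* Worker $i$ makes $J$ draws from $Q_{U_i}(y,h)$, with average $\bar\zeta_i$. Set $\tilde g_i=(y-\bar\zeta_i)/h$ and $\tilde g=\sum_i\tilde g_i$.
> 2. *Corrector.* The master draws $\eta\sim\mathrm N(0,\frac{4h}3I_d)$ and $\eta'\sim\mathrm N(0,I_d)$. For $0\le l<J$, worker $i$ draws $z_{il}\sim Q_{U_i}(\theta_{il},\rho)$, where
> $$\theta_{il}=y-h\tilde g+\rho\tilde g_i+\alpha_l\eta+\gamma_l\eta'.$$
> 3. *Update.* With a fresh $\xi\sim\mathrm N(0,I_d)$, set
> $$y\leftarrow y+\eta+\frac8J\sum_{i,l}(z_{il}-\theta_{il})+\sqrt{h/2}\,\xi.$$
>
> Run the predictor once more. Output $y-h\tilde g+\sqrt{47h/48}\,\xi$, with a fresh $\xi$.

The workers only need to return sums of their draws. Each round therefore exchanges $\mathcal O(d)$ numbers per worker.

## 3 Detailed analysis

### 3.1 Lower bounds

Call a sampler *accurate* if, for all potentials satisfying H1 and H2, its output law $\tilde\pi$ satisfies

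$$\sqrt{bm}\,W_2(\tilde\pi,\pi)\le1\qquad\text{or}\qquad\mathrm{TV}(\tilde\pi,\pi)\le1/2.$$

The factor $\sqrt{bm}$ makes the criterion scale-free, since $U$ is $bm$-strongly convex.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $b\ge2$, $\kappa\ge2$ and $d\ge d_0$. An accurate sampler with $N$ draws satisfies*

*(i) $N\ge c\,b^2d^{1/4}/\log^3d$, whatever kernels it uses;*

*(ii) $N\ge c\,b^{5/3}d^{1/3}/\log^3d$, if its kernels are log-concave;*

*(iii) $N\ge c\,b^2d^{1/3}/\log^{5/3}d$, if its kernels are isotropic Gaussian.*

All three bounds come from one construction, which we describe informally. Half of the workers hold a spherical spin glass of degree $p$. It pushes the posterior into a random region $\mathsf R$ that is hard to hit without their help. The other half hold a force of strength $t$ in a hidden direction $v$, and this force acts only inside $\mathsf R$. Ignoring logarithms, H1 permits $t^2p^3\approx d$.

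With $nb^2$ draws, a sampler can essentially reach $\mathsf R$ only within $\mathcal O(n)$ thin tubes. It must then learn about $v$ in one of two ways. It can measure the force across the tubes, which requires $n\gtrsim p$ because they are thin. Or it can measure the height of the potential on each tube. This gives one linear measurement of $v$ per tube, and requires $n\gtrsim t^2$. Taking $t^2\approx p$ gives the exponent $1/4$.

For fixed $b$, a log-concave kernel is too concentrated to compare the inside of a tube with the outside efficiently. We may then keep $t$ constant, which gives the exponent $1/3$.

The hard potentials equal a fixed quadratic near the origin. Theorem 1 thus remains true if the master is told all their derivatives at the mode, for instance in order to precondition the kernels.

For Gibbs samplers, the theorem limits the trade-off between bias and speed of convergence.

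**Corollary 2.** *Let $b,\kappa,d$ be as in Theorem 1. Consider a Gibbs sampler with exact conditional updates for a joint density proportional to*
$$\Gamma(\theta,z_{1:b})\prod_{i=1}^be^{-U_i(z_i)}.$$
*Assume that $\Gamma$ and the initial law do not depend on the potentials, and that $\Gamma$ defines a kernel in each $z_i$. If $\theta$ is accurate after $T$ sweeps, then $T\ge c\,bd^{1/4}/\log^3d$. If $\Gamma$ is log-concave in each $z_i$, then also $T\ge c\,b^{2/3}d^{1/3}/\log^3d$.*

Indeed, a sweep consists of $b$ conditional draws and one data-free update.

### 3.2 Complexity of DPC

**Theorem 3.** *Assume H1 and H2, and let $\varepsilon\in(0,1]$. Run Algorithm 1 with*

$$h=\frac{(\varepsilon^2/d)^{1/3}}{25\kappa bM},\qquad T=\Big\lceil100\kappa^2(d/\varepsilon^2)^{1/3}\log\frac{3\sqrt d}{\varepsilon}\Big\rceil.$$

*Its output law satisfies $\sqrt{bm}\,W_2(\tilde\pi,\pi)\le\varepsilon$. It uses at most $96b^2(T+1)$ draws with isotropic Gaussian kernels, in $2T+1$ communication rounds.*

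No bound on third derivatives is needed. The coefficients $\alpha_l$ and $\gamma_l$ make the mean first-order effects of the corrector draws add up exactly to that of an ideal proximal step.

**Table 1.** Worst-case number of draws for fixed $\kappa\ge2$ and fixed normalised Wasserstein accuracy $\varepsilon\le1$, up to powers of $\log d$.

| Kernels | Lower bound | Upper bound | Bounds match in |
|---|---|---|---|
| Isotropic Gaussian | $b^2d^{1/3}$ | $b^2d^{1/3}$ | $b$ and $d$ jointly |
| Log-concave | $b^{5/3}d^{1/3}+b^2d^{1/4}$ | $b^2d^{1/3}$ | $b$ and $d$ separately |
| Arbitrary | $b^2d^{1/4}$ | $b^2d^{1/3}$ | $b$ |

### 3.3 Consequences for practitioners

For a fixed number of workers, no log-concave kernel improves on the isotropic Gaussian one by more than logarithmic factors in the setting of Table 1. A polynomial gain would require kernels that are not log-concave, and it could not exceed $d^{1/12}$ up to logarithms. Moreover, the average number of draws *per worker* grows linearly with $b$ for every kernel. If the cost of a draw is proportional to the size of a shard, this growth offsets the saving from smaller shards.

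These are worst-case statements, and two further limits should be kept in mind. First, we prove no lower bound under the additional assumption of a dimension-free Lipschitz constant for the Hessians.

Second, Theorem 1 concerns workers that return conditional draws. By coupling, it extends to replies that are, given the past, within $1/(4N)$ of (2) in total variation, provided the output is within $1/4$ of $\pi$ in total variation. This covers DG-LMC when its local Langevin runs are that precise. It does not cover short local runs or workers that send gradients.

## 4 Related work

### 4.1 Existing methods and lower bounds

The AXDA framework allows general kernels (Vono et al., 2021). Quantitative results for the Gaussian kernel are given by Vono et al. (2022) for exact draws and by Plassier et al. (2021) for local Langevin steps. These two works are the closest to ours. For fixed $b$ and $\kappa$, combining their bias and contraction bounds gives about $d/\varepsilon$ sweeps with exact draws.

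Later proposals use Jensen–Bregman kernels (Dobigeon et al., 2026) or kinetic dynamics (Nguyen and Nguyen, 2026). Wang et al. (2026) remove the splitting bias when the likelihood is linear and Gaussian.

A draw from $Q_V(\theta,\rho)$ is also known as a call to the restricted Gaussian oracle of $V$ (Lee et al., 2021). Composite samplers combine this oracle for one term with gradients of the other (Liu and Chewi, 2026). Using local gradients, Liang et al. (2026) obtain a federated sampler with about $(d/\varepsilon^2)^{1/3}$ communication rounds. Our arbitrary kernels are a weighted version of the conditional oracle used in distribution testing (Chakraborty et al., 2013; Canonne et al., 2015).

Lower bounds for first-order oracles are proved by Chewi et al. (2023) and Zhou and Suzuki (2026). The latter use random potentials to show that $\exp(c\log^{1/3}d)$ queries are necessary.

### 4.2 Comparison with the present results

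We know of no earlier lower bound for data augmentation that holds uniformly over the coupling kernel. Theorem 1 has no analogue for gradients. For $\kappa=2$ and every $a>0$, OpenAI (2026) reaches total variation error $1/10$ with $C_ad^a$ first-order queries, that is, with $C_abd^a$ local evaluations. Conditional draws are therefore polynomially weaker than first-order evaluations for this task, in both $b$ and $d$.

The rate in Theorem 3 has the same powers of $d$ and $\varepsilon$ as the rate proved by Chen et al. (2026) for Heun's method with exact gradients. Their lower bound for that method also couples rapid oscillations to a slow coordinate. Our Lemma S6 is a form of the Gaussian smoothing estimate in their Lemma A.10 and the works cited there. We include a proof for completeness.

The random field below is the spherical $p$-spin model (Crisanti and Sommers, 1992). Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019). The dyadic argument in Section S1.3 is the classical one of Rademacher and Menshov.

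## 5 Conclusion

For smooth, strongly log-concave posteriors at fixed accuracy and condition number, we determined the exponent of $b$ for sampling from conditional draws, and the exponent of $d$ for log-concave kernels. For arbitrary kernels, the exponent of $d$ lies in $[1/4,1/3]$. We have not determined its value, the joint dependence on $b$ and $d$ for log-concave kernels, or the optimal dependence on $\varepsilon$ and $\kappa$.

## References

- Ambrosio, L., N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Aras, E., K.-Y. Lee, A. Pananjady and T. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Bakry, D., I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Canonne, C., D. Ron and R. Servedio (2015). Testing probability distributions using conditional samples. *SIAM J. Comput.* 44.
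- Chakraborty, S., E. Fischer, Y. Goldhirsh and A. Matsliah (2013). On the power of conditional samples in distribution testing. *ITCS*.
- Chen, F., S. Chewi, J. Lu and M. S. Zhang (2026). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- Chewi, S., J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- Crisanti, A. and H.-J. Sommers (1992). The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B* 87.
- Dobigeon, N., M. D. Fall and E. Barat (2026). Jensen–Bregman split Gibbs sampling. arXiv:2610.15853.
- Lee, Y. T., R. Shen and K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Liang, J., L. Wang, G. Lin and Q. Song (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
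- Liu, L. and S. Chewi (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
- Nguyen, D. H. and D. D. Nguyen (2026). Kinetic Langevin meets split Gibbs. arXiv:2610.10187.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Plassier, V., M. Vono, A. Durmus and E. Moulines (2021). DG-LMC: a turn-key and scalable synchronous distributed MCMC algorithm via Langevin Monte Carlo within Gibbs. arXiv:2106.06300.
- Rendell, L., A. Johansen, A. Lee and N. Whiteley (2021). Global consensus Monte Carlo. *J. Comput. Graph. Statist.* 30.
- Vono, M., N. Dobigeon and P. Chainais (2021). Asymptotically exact data augmentation: models, properties and algorithms. arXiv:1902.05754.
- Vono, M., D. Paulin and A. Doucet (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. arXiv:1905.11937.
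- Wang, W., J. Weare and A. R. Dinner (2026). Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642.
- Zhou, H. and T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

---

# Appendix

We use the following standard facts (Bakry et al., 2014). Let $\mu$ be $\tau^{-1}$-strongly log-concave on an affine subspace. Then:

- $\mathrm{Var}_\mu f\le\tau\,\mu(|\nabla f|^2)$ (Poincaré inequality);
- $\mathrm{KL}(\mu'|\mu)\le\frac\tau2\,\mu'\big(|\nabla\log\frac{\mathrm d\mu'}{\mathrm d\mu}|^2\big)$ (logarithmic Sobolev inequality);
- $\mu(f\le\mu(f)-s)\le e^{-s^2/(2\tau)}$ for 1-Lipschitz $f$ and $s\ge0$.

We also use the entropy inequality $P(f)\le\mathrm{KL}(P|P')+\log P'(e^f)$, valid for all probability measures $P,P'$.

## S1 Proof of Theorem 1

Rescaling preserves accuracy and the three classes of kernels. We may thus take $m=2/(3b)$, so that $M\ge4/(3b)$. If $b>d^{1/4}$, part (ii) follows from part (i). We therefore assume $b\le d^{1/4}$ in case (ii).

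We choose a small constant $c_0$, then a large constant $t_0$, and finally $d_0$. Set

$$t^2=\begin{cases}d^{1/4}/\log^2d&\text{in case (i),}\\ t_0^2\,b&\text{in case (ii),}\\ t_0^2&\text{in case (iii),}\end{cases}$$

and

$$p=\Big\lfloor\Big(\frac{c_0^2d}{t^2\log^2d}\Big)^{1/3}\Big\rfloor,\qquad\sigma^2=\frac{c_0^2d}{p^2\log d},\qquad r^2=\frac{32d\log d}{p}.$$

For $d\ge d_0$,

$$t\ge t_0,\qquad d^{1/5}\le p\le d^{1/3},\qquad t^2p^3\le d,\qquad t^2p\log d\le\sigma^2\le d^{3/5}.\tag{S1}$$

Write $n=N/b^2$. We may assume that $n\le p$, since otherwise the claimed bound holds. We may also assume that exactly $N\ge1$ draws are made; Lemma S2 below rules out $N=0$.

### S1.1 The hard instances

Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$. The function $\chi$ equals 1 on $[1/2,2]$ and vanishes outside $[1/4,4]$. The function $\psi$ vanishes on $(-\infty,1/2]$ and equals 1 on $[3/4,\infty)$.

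Let $w$ be a standard Gaussian vector in $(\mathbb R^d)^{\otimes p}$, and let $v\sim\mathrm N(0,I_d/d)$ be independent of $w$. Define

$$G(x)=\langle w,\hat x^{\otimes p}\rangle,\qquad\phi(x)=\chi(|x|/\sqrt d)\,\hat x^{\otimes p},\qquad F(x)=\langle w,\phi(x)\rangle.$$

Thus $\mathbb E[G(x)G(x')]=\langle\hat x,\hat x'\rangle^p$. Let $a(u)=c_0t^2(1+\sin(u/t))$.

Split the workers into two groups, of sizes $b_1=\lceil b/2\rceil$ and $b_2=\lfloor b/2\rfloor\ge b/3$. Each worker in group $j$ has potential $|x|^2/(2b)-f^{(j)}(x)$, where

$$f^{(1)}(x)=\frac{\sigma F(x)}{b_1},\qquad f^{(2)}(x)=\frac{a(\langle v,x\rangle)\,\psi(F(x)/\sigma)}{b_2}.$$

Both functions are bounded in $x$, so the draws are defined for every $(w,v)$. Moreover $0\le f^{(2)}\le t^2/b_2$, and $f^{(2)}$ vanishes outside

$$\mathsf R=\{F>\sigma/2\}\subset\{G>\sigma/2\}\cap\{|x|\le4\sqrt d\}.$$

**Lemma S1.** *With probability at least $0.9$, we have $1/2\le|v|^2\le2$ and the potentials satisfy H1 and H2.*

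*Proof.* H2 holds because $F$ vanishes near the origin.

Let $|x|\ge\sqrt d/4$, let $e$ be a unit vector, and put $u(s)=(x+se)/|x+se|$. At $s=0$ we have $u'\perp u$, $|u'|\lesssim d^{-1/2}$ and $|u''|\lesssim d^{-1}$. The first derivative of $u^{\otimes p}$ is a sum of $p$ orthogonal terms of norm $|u'|$. The second is a sum of $\binom p2$ orthogonal terms of norm $2|u'|^2$ and of $p$ terms of norm $|u''|$. Including the cutoff, we get

$$|\partial_e\phi|\lesssim\sqrt{p/d},\qquad|\partial_e^2\phi|\lesssim p/d.\tag{S2}$$

For $j=1,2$, the Gaussian process $(x,e)\mapsto(d/p)^{j/2}\partial_e^jF(x)$ therefore has bounded variance. It vanishes for $|x|>4\sqrt d$. The derivatives of $\phi$ up to order three are $\mathcal O(p^3)$, so the canonical metric of this process is at most $d^{\mathcal O(1)}$ times the Euclidean metric of $\mathbb R^{2d}$. Dudley's entropy bound shows that its supremum norm has expectation $\mathcal O(\sqrt{d\log d})$. With probability at least $0.95$, uniformly in $x$,

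$$|\nabla F|\lesssim\sqrt{p\log d},\qquad\|\nabla^2F\|\lesssim p\sqrt{(\log d)/d}.$$

Also $1/2\le|v|^2\le2$ with probability at least $0.95$. On these events, $b_1\|\nabla^2f^{(1)}\|\lesssim c_0$ and, by (S1),

$$b_2\|\nabla^2f^{(2)}\|\lesssim c_0\Big(1+\frac{t|\nabla F|}\sigma+\frac{t^2|\nabla F|^2}{\sigma^2}+\frac{t^2\|\nabla^2F\|}\sigma\Big)\lesssim c_0.$$

The implied constants do not depend on $c_0$ or $t_0$. For small $c_0$, both Hessians have norm at most $1/(3b)$, which gives H1. ∎

**Lemma S2.** *The output $X$ of an accurate sampler satisfies $d\,\mathbb E\langle v,\hat X\rangle^2\ge c_1t^2$, where $c_1>0$ depends only on $c_0$.*

*Proof.* Fix $v$ with $1/2\le|v|^2\le2$. Let $\lambda_v$ be the law with density proportional to $e^{-|x|^2/2+a(\langle v,x\rangle)}$. Its density with respect to $\mathrm N(0,I_d)$ is at most $e^{t^2}$.

Under $\lambda_v$, the variable $u=\langle v,x\rangle$ is $\frac14$-strongly log-concave. Its mode solves $u_*=c_0t|v|^2\cos(u_*/t)$, so $u_*\ge c_0t/4$. Integration by parts gives $\mathbb E(u-u_*)^2\le4$. Since $t^2=o(d)$, the set

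$$A=\{\sqrt d/2\le|x|\le2\sqrt d,\ \langle v,x\rangle\ge c_0t/8\}$$

has $\lambda_v(A^c)\le10^{-3}$ when $t_0$ and $d_0$ are large.

The posterior is proportional to the measure

$$\pi'(\mathrm dx)=\exp\big\{\sigma F(x)-\sigma^2/2-a(\langle v,x\rangle)[1-\psi(F(x)/\sigma)]\big\}\lambda_v(\mathrm dx).$$

Since $a\ge0$ and $\mathrm{Var}\,F(x)\le1$, we have $\mathbb E_w\pi'(A^c)\le10^{-3}$.

Next let $Y=\int_Ae^{\sigma G-\sigma^2/2}\mathrm d\lambda_v$, so that $\mathbb E_wY=\lambda_v(A)$. Under $\lambda_v^{\otimes2}$, the event $|\langle\hat x,\hat x'\rangle|>1/2$ has probability at most $2e^{2t^2-d/8}$. By (S1),

$$\mathrm{Var}_wY=\iint_{A^2}\big(e^{\sigma^2\langle\hat x,\hat x'\rangle^p}-1\big)\mathrm d\lambda_v^{\otimes2}\le e^{\sigma^22^{-p}}-1+2e^{\sigma^2+2t^2-d/8}=o(1).$$

The part of $Y$ coming from $\{G<3\sigma/4\}$ has expectation at most $\mathbb P(\mathrm N(\sigma,1)<3\sigma/4)=o(1)$. On the rest of $A$, we have $F=G$ and $\psi(F/\sigma)=1$. By the Chebyshev and Markov inequalities, with probability at least $0.9$ over $w$, both $\pi'(A)\ge0.9$ and $\pi'(A^c)\le0.1$ hold. In that case $\pi(A)\ge0.9$.

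This event and that of Lemma S1 hold together with probability at least $0.8$. Fix $(w,v)$ in both. If the total variation criterion holds, then $X\in A$ with probability at least $0.4$. If the Wasserstein criterion holds, then $W_2^2\le3/2$, and $X$ is within distance 2 of $A$ with probability at least $0.9-3/8$. In either case, with probability at least $0.4$,

$$|X|\le3\sqrt d\qquad\text{and}\qquad\langle v,X\rangle\ge c_0t/8-3\ge c_0t/16.$$

The lemma follows. ∎

We increase $t_0$ if necessary so that $c_1t_0^2\ge4$.

### S1.2 Technical lemmata

By averaging, the conclusion of Lemma S2 holds for some fixed value of the sampler's own randomness. We fix that value, so that the sampler is deterministic.

Let $z_k$ be the $k$-th reply, and let $\nu_k$ be the kernel of the $k$-th request. Let $\mu_k$ be the probability measure proportional to $e^{-|x|^2/(2b)}\nu_k(\mathrm dx)$. It depends only on $z_{1:k-1}$. Write $f_k\in\{f^{(1)},f^{(2)}\}$ for the perturbation held by the selected worker. The likelihood of the first $k$ replies is

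$$L_k=\prod_{l\le k}\frac{e^{f_l(z_l)}}{\mu_l(e^{f_l})},$$

relative to the measure $\prod_{l\le k}\mu_l(\mathrm dz_l)$, which does not depend on $(w,v)$.

Let $\mathcal G_k$ be generated by $w$, $z_{1:k}$ and an independent sequence of uniform variables. The score $S_k=\nabla_v\log L_k$ is a martingale for the filtration $\mathcal G_k$ enlarged by $v$. Its increment is $\nabla_vf_k(z_k)$ minus its conditional mean. The same holds for $\nabla_w\log L_k$, with $\nabla_wf_k$ in place of $\nabla_vf_k$. We have $\nabla_vf^{(1)}=0$ and

$$\nabla_vf^{(2)}(x)=\frac{q(x)\,x}{b_2},\qquad q(x)=a'(\langle v,x\rangle)\,\psi(F(x)/\sigma),\qquad|q|\le t\,\mathbf 1_{\mathsf R}.\tag{S3}$$

**Lemma S3.** *The mutual information $\mathcal I$ between $w$ and $z_{1:N}$ satisfies $\mathcal I\lesssim n\sigma^2$. Moreover, every bounded $\mathcal G_k$-measurable vector $e$ satisfies*

$$d\,\mathbb E\langle v,e\rangle^2=\mathbb E|e|^2+\mathbb E\big[\langle v,e\rangle\langle S_k,e\rangle\big].\tag{S4}$$

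*Proof.* Since $w$ and $v$ are independent, $\mathcal I$ is at most the conditional mutual information given $v$. Apply the Gaussian logarithmic Sobolev inequality to the law of $w$ given $(v,z_{1:N})$. Orthogonality of martingale increments gives

$$\mathcal I\le\tfrac12\mathbb E|\nabla_w\log L_N|^2\le\tfrac N2\max_j\sup|\nabla_wf^{(j)}|^2.$$

Since $|\phi|\le1$, we have $|\nabla_wf^{(1)}|\lesssim\sigma/b$ and $|\nabla_wf^{(2)}|\lesssim t^2/(\sigma b)\le\sigma/b$. This proves the first claim.

For the second, fix the variables generating $\mathcal G_k$. Gaussian integration by parts in $v$ gives

$$d\,\mathbb E_v[\langle v,e\rangle^2L_k]=\mathbb E_v\big[|e|^2L_k+\langle v,e\rangle\langle\nabla_vL_k,e\rangle\big].$$

Integrating the remaining variables yields (S4). ∎

We now cover the part of $\mathsf R$ that the sampler can reach. The *tube* around $u\ne0$ is the set of points within distance $r$ of the line $\mathbb Ru$. Put

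$$\delta=e^{-t^2}/d^2,\qquad\bar\mu_k=\frac1N\sum_{l\le k}\mu_l.$$

We maintain a list of *centres*, initially empty, and write $\mathsf D$ for the union of their tubes. After request $k$ is chosen and before it is answered, we proceed as follows. While $\bar\mu_k(\mathsf R\setminus\mathsf D)>\delta$ and there are fewer than $d$ centres, we add a centre drawn from $\bar\mu_k$ conditioned on $\mathsf R\setminus\mathsf D$.

These draws use the auxiliary uniform variables and do not affect the sampler. Let $\mathsf D_k$ be the resulting union of tubes, which is $\mathcal G_{k-1}$-measurable. Let $u_1,\dots,u_K$ be the final list of centres.

**Lemma S4.** *We have $\mathbb EK\lesssim n+1$ and*

$$\sum_{k=1}^N\mathbb E\min\big\{1,e^{t^2}\mu_k(\mathsf R\setminus\mathsf D_k)\big\}\lesssim\frac{N(n+1)}d.\tag{S5}$$

*Proof.* A new centre has norm at most $4\sqrt d$ and lies outside the earlier tubes. Hence, for $i\ne j$,

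$$|\langle\hat u_i,\hat u_j\rangle|^p\le\Big(1-\frac{r^2}{16d}\Big)^{p/2}\le\frac1d.$$

Call a list of at most $d$ nonzero points *separated* if $|\langle\hat u_i,\hat u_j\rangle|^p\le1/d$ for all $i\neq j$. Define

$$\Lambda=\frac\sigma4\sum_{j\le K}G(u_j)-\frac{K\sigma^2}{16}$$

on separated lists, and $\Lambda=-\infty$ otherwise. For a fixed separated list, $\sum_jG(u_j)$ is a centred Gaussian variable of variance at most $2K$. Thus $\mathbb E_we^\Lambda\le1$. The actual centres lie in $\mathsf R$, so for them $\Lambda\ge K\sigma^2/16$.

We compare the law of $(w,z_{1:N},u_{1:K})$ with the following reference law. The variables $w$ and $z_{1:N}$ keep their marginals but are independent. Given them, $K=k$ with probability $2^{-k-1}$, and the $u_j$ are independent with law $\bar\mu_N$. The reference expectation of $e^\Lambda$ is at most 1.

Under the actual law, condition on $(w,z_{1:N})$. The earlier centres determine whether another one is added. If so, its density with respect to $\bar\mu_N$ is at most $1/\delta$. The conditional density of the whole list relative to the reference law is therefore at most $2^{K+1}\delta^{-K}$. The entropy inequality and the chain rule give

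$$\frac{\sigma^2}{16}\mathbb EK\le\mathcal I+\log2+\log(2/\delta)\,\mathbb EK.$$

By (S1), $\log(2/\delta)\le\sigma^2/32$. Lemma S3 then gives $\mathbb EK\lesssim n+1$.

For (S5), group the requests according to the number $j$ of centres present when they are answered. If $j<d$, the stopping rule at the last request of the group shows that $\sum_k\mu_k(\mathsf R\setminus\mathsf D_k)\le N\delta$ over that group. These groups contribute at most $dN\delta e^{t^2}=N/d$ in total. The group $j=d$ contributes at most $N\,\mathbb P(K=d)\lesssim N(n+1)/d$. ∎

### S1.3 Proof of Theorem 1(i)

Let $P_k$ project onto the orthogonal complement of the span of the centres present when request $k$ is answered. Define the martingale

$$\tilde S_k=\sum_{l\le k}P_l(S_l-S_{l-1}).$$

We have $|P_kx|\le r$ on $\mathsf D_k$, and $|P_kx|\le4\sqrt d$ on $\mathsf R$. A reply from group 2 has density at most $e^{t^2}$ with respect to $\mu_k$. By (S3) and (S5),

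$$\mathbb E|\tilde S_N|^2\lesssim\frac{t^2}{b^2}\big(Nr^2+N(n+1)\big)\lesssim nt^2r^2.\tag{S6}$$

Apply the Gram–Schmidt procedure to $u_1,\dots,u_K,X$, returning zero for a dependent vector. Call the results $e_1,\dots,e_K,e_{d+1}$, and set $e_j=0$ for $K<j\le d$. Put $k_j=k-1$ if $u_j$ was added at request $k$, and $k_j=N$ for $K<j\le d+1$. The $k_j$ are nondecreasing stopping times, and $e_j$ is $\mathcal G_{k_j}$-measurable.

For $l\le k_j$, the centres defining $P_l$ come before $e_j$ in the procedure, so $P_le_j=e_j$. Consequently $\langle S_{k_j},e_j\rangle=\langle\tilde S_{k_j},e_j\rangle$. Set

$$\mathcal A=\mathbb E\sum_j\langle v,e_j\rangle^2,\qquad\mathcal B=\mathbb E\sum_j\langle\tilde S_{k_j},e_j\rangle^2.$$

Apply (S4) to $e_j\mathbf 1\{k_j=k\}$ and sum over $j$ and $k$. The Cauchy–Schwarz inequality gives $d\mathcal A\le\mathbb EK+1+\sqrt{\mathcal A\mathcal B}$, and hence

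$$d\mathcal A\le2(\mathbb EK+1)+\mathcal B/d.\tag{S7}$$

To bound $\mathcal B$, set $k_0=0$. For each dyadic block $I\subset[d+1]$, let $\tilde S_I=\sum_{j\in I}(\tilde S_{k_j}-\tilde S_{k_{j-1}})$. There are $D\lesssim\log d$ dyadic levels, and each initial segment of $[d+1]$ is a disjoint union of at most $D$ blocks. By the Cauchy–Schwarz and Bessel inequalities,

$$\sum_j\langle\tilde S_{k_j},e_j\rangle^2\le D\sum_I\sum_j\langle\tilde S_I,e_j\rangle^2\le D\sum_I|\tilde S_I|^2.$$

By optional stopping, each level contributes at most $\mathbb E|\tilde S_N|^2$ to the expectation of the last sum. Thus $\mathcal B\le D^2\,\mathbb E|\tilde S_N|^2$.

The output $X$ lies in the span of the $e_j$, so $\mathbb E\langle v,\hat X\rangle^2\le\mathcal A$. Combining Lemmas S2 and S4 with (S6) and (S7), we obtain

$$t^2\lesssim n+1+\frac{nt^2\log^3d}p.$$

Here $t^2=d^{1/4}/\log^2d$ and $p\gtrsim d^{1/4}$. For large $d$, this forces $n\gtrsim d^{1/4}/\log^3d$. ∎

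### S1.4 Proof of Theorem 1(ii) and (iii)

In these cases we bound the full score. Let $\Phi=\mathbb E|S_N|^2/d$. Suppose that $\Sigma\succeq0$ is $\mathcal G_k$-measurable, with $\operatorname{tr}\Sigma\le s$ for a constant $s$. Summing (S4) over the columns of $\Sigma^{1/2}$ gives

$$d\,\mathbb E[v^\top\Sigma v]\le s+\big(\mathbb E[v^\top\Sigma v]\,sd\,\Phi\big)^{1/2}.$$

It follows that

$$d\,\mathbb E[v^\top\Sigma v]\le s(2+\Phi).\tag{S8}$$

Taking $\Sigma=\hat X\hat X^\top$ and using Lemma S2, we find

$$\Phi\ge c_1t^2-2\ge c_1t^2/2.\tag{S9}$$

In both cases $0\le f^{(2)}\le3t_0^2$. A reply from group 2 thus has density $\mathcal O(1)$ with respect to $\mu_k$. By (S3),

$$d\,\Phi\lesssim b^{-2}\sum_{k=1}^N\mathbb EV_k,\qquad V_k=\operatorname{tr}\mathrm{Cov}_{x\sim\mu_k}(q(x)x).\tag{S10}$$

Let $\Sigma_k$ be the covariance matrix of $\mu_k$. The measure $\mu_k$ is $\tau_k^{-1}$-strongly log-concave, with $\tau_k=b$ in case (ii) and $\tau_k=\operatorname{tr}\Sigma_k/d$ in case (iii). Call request $k$ *wide* if $\operatorname{tr}\Sigma_k>16r^2$, and *narrow* otherwise.

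**Wide requests.** Here $\tau_k\le d^{-1/3}\operatorname{tr}\Sigma_k$. In case (ii), this follows from $b\le d^{1/4}$ and $r^2\ge d^{2/3}$.

Under $\mu_k$, the distance to a fixed line has second moment at least $\operatorname{tr}\Sigma_k-\tau_k$ and variance at most $\tau_k$. Its mean is thus at least $\frac12\sqrt{\operatorname{tr}\Sigma_k}$, whereas $r\le\frac14\sqrt{\operatorname{tr}\Sigma_k}$. By concentration, every tube has mass at most $e^{-d^{1/3}/32}\le d^{-2}$. Hence $\mu_k(\mathsf D_k)\le1/d$.

Since $V_k\le16dt^2\mu_k(\mathsf R)$, inequality (S5) gives

$$\sum_k\mathbb E[V_k\mathbf 1\{k\text{ wide}\}]\lesssim Nt^2(n+1)\lesssim Nt^2r^2.\tag{S11}$$

**Narrow requests.** The function $q$ vanishes outside the ball of radius $4\sqrt d$. For all $x,x'$, we therefore have

$$|q(x)x-q(x')x'|\le t|x-x'|+4\sqrt d\,|q(x)-q(x')|.$$

Also $|q(x)-q(x')|\lesssim|\langle v,x-x'\rangle|+t|F(x)-F(x')|/\sigma$. Squaring and integrating against $\mu_k^{\otimes2}$ yields

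$$V_k\lesssim t^2r^2+d\,v^\top\Sigma_kv+\frac{dt^2}{\sigma^2}\mathrm{Var}_{\mu_k}F.\tag{S12}$$

By (S8), the middle term has expectation at most $16r^2(2+\Phi)$ on the event that $k$ is narrow.

For the last term, set $B_k=\mathbf 1\{k\text{ narrow}\}\,\mathrm{Cov}_{\mu_k}(\phi)$. This matrix depends only on the replies. We have $\operatorname{tr}B_k\le1$, and $\mathrm{Var}_{\mu_k}F=w^\top B_kw$ for a narrow request. Such a request has $\tau_k\le t^2$ in both cases. The Poincaré inequality and (S2) give $\|B_k\|\le\beta$, where $\beta=Ct^2p/d\lesssim p^{-2}$.

For any fixed $0\preceq B\preceq\beta I$,

$$\log\mathbb E_we^{w^\top Bw/(4\beta)}=-\tfrac12\log\det\Big(I-\frac B{2\beta}\Big)\le\frac{\operatorname{tr}B}{2\beta}.$$

The entropy inequality therefore gives $\mathbb E[w^\top B_kw]\le2+4\beta\mathcal I$. By Lemma S3, (S1) and $n\le p$,

$$\frac{\mathbb E[w^\top B_kw]}{\sigma^2}\lesssim\frac1{\sigma^2}+\frac n{p^2}\lesssim\frac1p.$$

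Since $d/p\le r^2$, inequality (S12) now gives

$$\mathbb E[V_k\mathbf 1\{k\text{ narrow}\}]\lesssim r^2(t^2+\Phi).\tag{S13}$$

**Conclusion.** Insert (S11) and (S13) into (S10), and then use (S9):

$$\Phi\lesssim\frac{nr^2}d(t^2+\Phi)\lesssim\frac{n\log d}p\,\Phi.$$

Since $0<\Phi<\infty$, we obtain $n\gtrsim p/\log d\gtrsim(d/t^2)^{1/3}/\log^{5/3}d$. Substituting the two values of $t$ proves (ii) and (iii). ∎

## S2 Proof of Theorem 3

Write $m_U=bm$ and $\ell=hbM$, so that $hm_U=\ell/\kappa$ and $\ell\le1/(25\kappa)$.

### S2.1 Technical lemmata

The first lemma collects standard properties of conditional draws.

**Lemma S5.** *Let $V$ be $m_V$-strongly convex with bounded Hessian, and let $Z\sim Q_V(\theta,\rho)$. Then*

$$\|Z-\theta\|_2\le\sqrt{\rho d}+\rho|\nabla V(\theta)|,\qquad W_2\big(Q_V(\theta,\rho),Q_V(\theta',\rho)\big)\le\frac{|\theta-\theta'|}{1+\rho m_V}.$$

*Moreover, $Z$ can be realised as a function of $\theta$ and a Brownian motion $B$, with*

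$$Z=\theta+B_\rho-\int_0^\rho\mathbb E\big[\nabla V(Z)\mid B_{[0,u]}\big]\mathrm du.\tag{S14}$$

*Proof.* Integration by parts gives $\mathbb E|Z-\theta|^2+\rho\,\mathbb E\langle\nabla V(Z),Z-\theta\rangle=\rho d$. The first bound follows from the monotonicity of $\nabla V$. The second follows by synchronously coupling the Langevin diffusions of the two laws.

For (S14), let $V^s=-\log(e^{-V}*\mathrm N(0,sI_d))$. Then $\nabla V^s(x)$ is the mean of $\nabla V$ under $Q_V(x,s)$. By the second bound, it is Lipschitz in $x$, uniformly in $s$. The equation

$$\mathrm dZ_u=-\nabla V^{\rho-u}(Z_u)\,\mathrm du+\mathrm dB_u,\qquad Z_0=\theta,$$

thus has a strong solution. It is the Doob transform of Brownian motion by the terminal weight $e^{-V}$, known as the Föllmer process (Lehec, 2013). Given the past up to time $u$, the endpoint $Z_\rho$ has law $Q_V(Z_u,\rho-u)$. This proves (S14) with $Z=Z_\rho$. ∎

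**Lemma S6.** *Let $Y$ be a centred, square-integrable random vector with $\mathrm{Var}f(Y)\le\lambda^2\mathbb E|\nabla f(Y)|^2$ for all smooth Lipschitz $f$. Let $\xi\sim\mathrm N(0,I_d)$ be independent of $Y$. For $s>0$, the laws of $Y+s\xi$ and $s\xi$ are within $W_2$-distance $\lambda\|Y\|_2/(2s)$.*

*Proof.* Let $Z_u=uY+s\xi$ for $u\in[0,1]$. For a bounded vector field $f$, put $\bar f(y)=\mathbb Ef(uy+s\xi)$. Its Jacobian is $(u/s)\mathbb E[f(uy+s\xi)\xi^\top]$. By Bessel's inequality, the squared Frobenius norm of this matrix is at most $(u/s)^2\mathbb E|f(uy+s\xi)|^2$. Applying the assumption to each coordinate of $\bar f$ gives

$$\mathbb E\langle Y,f(Z_u)\rangle=\mathbb E\langle Y,\bar f(Y)-\mathbb E\bar f(Y)\rangle\le\frac{\lambda u}s\|Y\|_2\|f(Z_u)\|_2.$$

Thus $\|\mathbb E[Y\mid Z_u]\|_2\le\lambda u\|Y\|_2/s$.

The laws of $Z_u$ solve the continuity equation with velocity $\mathbb E[Y\mid Z_u]$. The $W_2$-distance between the endpoints is at most the time integral of the $L^2$ norm of this velocity (Ambrosio et al., 2008, Theorem 8.3.1). Integrating over $u$ finishes the proof. ∎

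### S2.2 Error of one iteration

**Lemma S7.** *Fix $y$, and let $\Delta=\Delta(y)=\sqrt{hd}+\ell|y|$. The law of one DPC iteration from $y$ is within $W_2$-distance $5\ell^2\Delta$ of $Q_U(y,h)*\mathrm N(0,hI_d)$. The law of the output step from $y$ is within distance $2\ell\Delta$ of $Q_U(y,h)$.*

*Proof.* Set $g_i=\nabla U_i(y)$, $g=\sum_ig_i$ and $G_i=\nabla U_i-g_i$. Then $|g_i|\le M|y|$ and $|G_i(z)|\le M|z-y|$. We realise all draws through (S14), with independent Brownian motions.

**Predictor.** By Lemma S5,

$$\|\tilde g_i-g_i+\bar W_i/h\|_2\le M\Delta,\tag{S15}$$

where the $\bar W_i\sim\mathrm N(0,hI_d/J)$ are independent averages of Brownian endpoints. Since $b/J=1/48$, the law of the output step is within $\ell\Delta$ of $\mathrm N(y-hg,hI_d)$. Lemma S5 applied to $U$ shows that $Q_U(y,h)$ is within $\ell\Delta$ of the same Gaussian law. This proves the second claim.

**Gaussian approximation of the corrector.** Let $B^{il}$ be the Brownian motion that drives $z_{il}$. Define

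$$z^0_{il}=y-hg+\sum_j\bar W_j-\tfrac18\bar W_i+\alpha_l\eta+\gamma_l\eta'+B^{il}_\rho,\qquad X=\eta+\frac8J\sum_{i,l}B^{il}_\rho.$$

The choices of $\gamma_l$ and $J$ give $z^0_{il}\sim\mathrm N(y-hg,hI_d)$ and $X\sim\mathrm N(0,\frac{3h}2I_d)$. In particular, $\|z^0_{il}-y\|_2\le\Delta$. By (S14) and (S15),

$$\|z_{il}-z^0_{il}\|_2\le\ell\Delta+\rho M\big(\|z_{il}-z^0_{il}\|_2+\Delta\big).$$

Since $\rho M\le\ell/8$, it follows that $\|z_{il}-z^0_{il}\|_2\le2\ell\Delta$.

Let $\mathcal F^{il}_u$ be generated by the Brownian motions of the predictor, by $\eta$ and $\eta'$, and by $B^{il}_{[0,u]}$. Put

$$Y=\frac8J\sum_{i,l}\int_0^\rho\mathbb E\big[G_i(z^0_{il})\mid\mathcal F^{il}_u\big]\mathrm du.$$

The total weight in this expression is $(8/J)\,bJ\rho=bh$. Hence $\|Y\|_2\le\ell\Delta$. By (S14), the next iterate is within $L^2$-distance $2\ell^2\Delta$ of

$$y-hg+X-Y+\sqrt{h/2}\,\xi.\tag{S16}$$

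**The conditional mean of $Y$.** For $0\le s\le h$, define

$$\Psi_i(s,x)=\mathbb E\,G_i\Big(y-hg+\frac{2s}{3h}x+\sqrt{h-\frac{2s^2}{3h}}\;\xi\Big).$$

Suppose that $(Z,X)$ is jointly Gaussian, with $Z\sim\mathrm N(y-hg,hI_d)$ and $\mathrm{Cov}(Z,X)=sI_d$. Then $\mathbb E[G_i(Z)\mid X]=\Psi_i(s,X)$.

To compute $\mathbb E[G_i(z^0_{il})\mid\mathcal F^{il}_u]$, we may replace $B^{il}_\rho-B^{il}_u$ by an independent copy and average over that copy. The modified vector has the same law as $z^0_{il}$. Its covariance with $X$ is

$$\Big(\frac{4h}3\alpha_l+\frac{8u}J\Big)I_d=\frac{lh+8u}JI_d.$$

As $u$ runs over $[0,\rho]$, the scalar $(lh+8u)/J$ runs over $[lh/J,(l+1)h/J]$. These intervals tile $[0,h]$. Changing variables therefore gives

$$\mathbb E[Y\mid X]=\Psi(X),\qquad\Psi(x)=\sum_{i=1}^b\int_0^h\Psi_i(s,x)\,\mathrm ds.\tag{S17}$$

**The fluctuation of $Y$.** Each integrand in $Y$ is an $M$-Lipschitz function of a Gaussian vector with covariance at most $hI_d$. So $Y$ is $\ell\sqrt h$-Lipschitz in the underlying Gaussian variables, for their Cameron–Martin norm. Conditioning on the linear statistic $X$ gives a Gaussian law with smaller covariance. By the Gaussian Poincaré inequality, Lemma S6 applies conditionally to $Y-\Psi(X)$, with $\lambda=\ell\sqrt h$ and $s=\sqrt{h/2}$. The law of (S16) is thus within $\ell^2\Delta/\sqrt2$ of the law of

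$$y-hg+X-\Psi(X)+\sqrt{h/2}\,\xi.\tag{S18}$$

**The ideal step.** Realise $Z\sim Q_U(y,h)$ through (S14), and put $Z^0=y-hg+B_h$. Then $\|Z-Z^0\|_2\le\ell\Delta$. Write the ideal step as $Z+\sqrt{h/2}\,(\xi'+\xi)$, with independent standard Gaussian vectors $\xi'$ and $\xi$. It is within $L^2$-distance $\ell^2\Delta$ of (S16), with $(X,Y)$ replaced by

$$X^*=B_h+\sqrt{h/2}\,\xi',\qquad Y^*=\sum_i\int_0^h\mathbb E\big[G_i(Z^0)\mid B_{[0,u]}\big]\mathrm du.$$

The vector $X^*$ has the same law as $X$. Resampling $B_h-B_u$ in $Z^0$ leaves covariance $uI_d$ with $X^*$, so $\mathbb E[Y^*\mid X^*]=\Psi(X^*)$. The bounds on the norm and the Lipschitz constant of $Y$ also hold for $Y^*$. By Lemma S6, the law of the ideal step is within $(1+1/\sqrt2)\ell^2\Delta$ of the law of (S18).

The total error is at most $(3+\sqrt2)\ell^2\Delta\le5\ell^2\Delta$. ∎

### S2.3 Proof of Theorem 3

Let $\pi^h=\pi*\mathrm N(0,hI_d)$. By Bayes' formula, $Q_U(\cdot,h)$ maps $\pi^h$ to $\pi$. The ideal step therefore preserves $\pi^h$. By Lemma S5, it contracts $W_2$ by the factor $(1+\ell/\kappa)^{-1}\le1-\ell/(2\kappa)$.

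By H2 and strong convexity, the second moment of $\pi^h$ is at most $d/m_U+hd\le2d/m_U$. Let $y_k$ be the $k$-th iterate, and let $E_k$ be the $W_2$-distance from its law to $\pi^h$. Then $E_0\le\sqrt{2d/m_U}$. Since $2\ell\kappa\le1$,

$$\|\Delta(y_k)\|_2\le\sqrt{hd}+\ell\big(\sqrt{2d/m_U}+E_k\big)\le2\sqrt{hd}+\ell E_k.$$

Lemma S7 and the inequality $5\ell^3\le\ell/(4\kappa)$ give

$$E_{k+1}\le\Big(1-\frac\ell{4\kappa}\Big)E_k+10\ell^2\sqrt{hd}.$$

With the stated choices of $h$ and $T$,

$$\sqrt{m_U}\,E_T\le\sqrt{2d}\,e^{-T\ell/(4\kappa)}+40\sqrt{\kappa d}\,\ell^{3/2}\le0.48\varepsilon+0.32\varepsilon.$$

Finally, Lemma S5 and the second claim of Lemma S7 yield

$$\sqrt{m_U}\,W_2(\tilde\pi,\pi)\le(1+2\ell^2)\sqrt{m_U}\,E_T+4\ell^{3/2}\sqrt d\le\varepsilon.$$

Each iteration uses $2bJ=96b^2$ draws in two rounds. The output step uses $48b^2$ draws in one round. ∎
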